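\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\wcol}{\mathrm{wcol}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\tpp}{\mathit{top}}
\newcommand{\rel}[1]{\mathtt{#1}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{A Flat Rate for the Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The monitor of Meier, Schmidt and Lausen aborts the chase once null values have been created $k$ times in the same way along a path, and leaves the choice of $k$ to the application. We ask which $k$ suffices when a static test on the data has already guaranteed termination. We consider constant-free tuple generating dependencies, and tests that forbid finitely many conjunctive patterns in the input and guarantee termination of the oblivious chase. If the test is equivalent to one with acyclic patterns, a constant $k$ suffices. For every other test, suitable constraints push $k$ beyond any given computable function of the input size. Our main result is that a constant $k$, and with it a polynomial chase, is nevertheless guaranteed on all instances that pass the test and whose {\it small} substructures are sparse. This includes instances of large girth, for which in general no finite set of critical instances exists. We then determine exactly the classes of Gaifman graphs on which every test yields a constant. They lie strictly between bounded expansion and nowhere denseness, and on every other class some test admits no computable bound.
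\end{abstract}

\section{Introduction}

The chase repairs a database by adding the facts that its constraints demand, inventing null values where necessary. It underlies data exchange~\cite{fkmp} and reasoning with ontologies~\cite{mfa}, and its termination is undecidable~\cite{dnr}. For constraints that diverge on some inputs, Meier, Schmidt and Lausen~\cite{msl,msl2} proposed two safeguards. One is a static test on the instance, run before the chase. The other is a monitor that records which nulls give rise to which, and aborts when the record becomes {\it $k$-cyclic}. The depth $k$ is chosen on a pay-as-you-go basis. We study how the two safeguards are related: {\it if a static test guarantees termination, how much does one have to pay?} We speak of a {\it flat rate} if one depth suffices for all instances under consideration.

The extreme cases are known. If the oblivious or semi-oblivious chase terminates on all instances, there is a flat rate, because every instance maps into one {\it critical instance}. This argument is due to Marnette~\cite{m09}. For individual instances, Calautti, Gottlob and Pieris~\cite{cgp} showed that a terminating semi-oblivious chase has bounded depth if the constraints are guarded, and that its size has no computable bound in general. Their lower bound is derived from the undecidability of termination, so it leaves open what happens when termination is easy to certify.

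Throughout, constraints are constant-free tuple generating dependencies (TGDs), with no restriction such as guardedness. A test forbids finitely many conjunctive patterns in the input, and it must guarantee that the oblivious chase terminates. We obtain two groups of results.

{\bf Data-independent monitor depth.}
A test guarantees a flat rate on all instances that pass it if and only if it is equivalent to a test whose patterns are forests (Theorem~\ref{th:tests}). For every other test, even the one that merely forbids loops, and every computable function $T$, there are constraints for which the test is correct and depth $T(\|I\|)$ is insufficient on arbitrarily large instances $I$. The positive half is Marnette's argument combined with known homomorphism dualities~\cite{nt,fnt}.

{\bf Data-dependent monitor depth.}
Our main result shows that such blow-ups always have a small, local cause. For every correct test and every density $d$, one can compute $k$ and $L$ such that depth $k$ suffices on each passing instance whose substructures with at most $L$ elements have density at most $d$ (Theorem~\ref{th:local}, Corollary~\ref{cor:flat}). Density is measured by a weak colouring number. Nothing is assumed about larger substructures, although recursive constraints can inspect all of the instance. In particular there is a flat rate on instances of large girth and on sparse random instances. A matching lower bound then characterizes the classes of Gaifman graphs on which every test yields a flat rate (Theorem~\ref{th:classes}).

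The closest earlier result is the restricted duality theorem of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{grad,fo}. For classes of bounded expansion it supplies finitely many critical instances, and a flat rate follows. It needs sparsity at {\it all} scales, and its conclusion is false for locally sparse instances. We show that a locally sparse instance need not map into a critical instance, because each single derivation from it can be made to do so.

{\bf Structure.} Section~\ref{sec:pre} fixes notation and Section~\ref{sec:ex} gives an example. Section~\ref{sec:ind} classifies the tests. Section~\ref{sec:dep} treats locally sparse instances and classifies the classes of instances. Proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

{\bf General mathematical notation.} We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Graphs are finite and simple. An {\it $\ell$-subdivision} of a graph replaces its edges by internally disjoint paths of lengths between $1$ and $\ell$. Given a linear order on the vertices, $u$ is {\it weakly $r$-reachable} from $v$ if $u$ is the least vertex of some path of length at most $r$ from $v$ to $u$; we allow $u=v$. The {\it weak colouring number} $\wcol_r(G)$ is the least $d$ such that, in some order, at most $d$ vertices are weakly $r$-reachable from each vertex~\cite{ky}. It does not increase when passing to subgraphs, and it is at most $r+1$ on forests. A class has {\it bounded expansion} iff $\wcol_r$ is bounded on it for each $r$~\cite{zhu}. It is {\it nowhere dense} if there is no $\ell$ for which its members contain $\ell$-subdivisions of all complete graphs as subgraphs.

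{\bf Databases.} We fix a finite input schema $\mathcal R$ with positive arities. An {\it instance} $I$ is a finite set of $\mathcal R$-facts, $\dom(I)$ is the set of its elements, and $\|I\|:=|\dom(I)|$. We write $I\to J$ if there is a homomorphism, i.e.~any map from $\dom(I)$ to $\dom(J)$ that preserves facts. The {\it Gaifman graph} $G(I)$ joins distinct elements that occur in a common fact. Connectivity in $I$ refers to $G(I)$.

{\bf Constraints.} A TGD is a sentence $\forall\overline x(\phi(\overline x)\to\exists\overline y\,\psi(\overline x,\overline y))$ whose body $\phi$ and head $\psi$ are conjunctions of relational atoms without constants, and where $\overline x$ lists the variables of $\phi$. We omit the universal quantifiers. $\Sigma$ always denotes a finite set of TGDs, which may use relation symbols outside $\mathcal R$. Equality generating dependencies are not considered.

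{\bf Chase.} A {\it trigger} is a TGD together with a match of its body. A {\it chase sequence} applies, in any order and for as long as possible, triggers whose head is not yet satisfied~\cite{fkmp}. The {\it oblivious chase} $\ch_\Sigma(I)$ is the closure of $I$ under all triggers, where the null created for a variable $y$ of $\alpha$ is the term $f_{\alpha,y}(\overline t)$ and $\overline t$ lists the values of all body variables. Elements of $I$ have depth $0$. The depth of $f_{\alpha,y}(\overline t)$ is one more than the maximum depth in $\overline t$, with $\max\emptyset=0$. Let $\dep_\Sigma(I)$ be the supremum of the depths in $\ch_\Sigma(I)$. It is finite iff $\ch_\Sigma(I)$ is finite.

{\bf Monitor.} The {\it monitor graph}~\cite{msl} of a chase sequence has the created nulls as nodes. There is an edge from $n_1$ to $n_2$ if $n_1$ occurs in the body of the step that creates $n_2$. Its label consists of the TGD of this step, the body positions of $n_1$, and the positions in which $n_1$ and $n_2$ were created. The sequence is {\it $k$-cyclic} if some path contains $k$ edges with the same label. We use the following standard facts.

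\begin{proposition}\label{prop:basic}
(a) If $I\to J$, then $\dep_\Sigma(I)\le\dep_\Sigma(J)$.
(b) If $\dep_\Sigma(I)\le k$, then no chase sequence on $I$ is $k$-cyclic, and the length of each is bounded by a polynomial in $\|I\|$ that depends only on $\Sigma$ and $k$.
\end{proposition}

All results also hold, with the same proofs, for the semi-oblivious chase~\cite{m09}, if both the arguments of terms and the edges of the monitor graph are restricted to the body variables that occur in the head.

\section{A Motivating Example}\label{sec:ex}

We borrow the travel agency of~\cite{msl}, with input relations $\rel{hasAirport}$ and $\rel{fly}$. The agency offers tours in which every stopover may be skipped, so each city of a tour needs a direct flight to each later one. Tours are represented by nulls, and $\rel{next}(g,y)$ says that tour $g$ can be continued to city $y$:
\begin{align*}
\rel{hasAirport}(x)&\to\exists g\ \rel{start}(g,x)\\
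\rel{start}(g,x),\ \rel{fly}(x,y)&\to\rel{next}(g,y)\\
\rel{next}(g,x)&\to\exists g'\ \rel{stop}(g',g,x)\\
\rel{stop}(g',g,x),\ \rel{next}(g,y),\ \rel{fly}(x,y)&\to\rel{next}(g',y)
\end{align*}
The nulls of depth $j$ correspond to the tours with $j$ cities. On $\{\rel{hasAirport}(c),\rel{fly}(c,c)\}$ the chase diverges, so no data-independent condition applies. If no flight leads from a city to itself, however, the cities of a tour are distinct and the chase terminates. The absence of the pattern $\rel{fly}(x,x)$ is thus a correct static test.

This test does not tell us how to set the monitor. The complete loop-free network on $n$ airports passes it, yet every chase sequence is $(n-2)$-cyclic and creates at least $n!$ nulls. On a network without short cycles, in contrast, tours have at most two cities.

Is that an accident of these four constraints? Here each null has a short derivation, whereas with recursive TGDs a null of small depth can depend on arbitrarily many facts. A critical instance is not available either. Graphs of large girth can have any chromatic number~\cite{erdos}, so they do not map into finitely many loop-free instances. We will see that {\it every} constraint set for which this test is correct has a flat rate on loop-free networks of sufficiently large girth.

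\section{Data-independent Monitor Depth}\label{sec:ind}

We first make precise which static guarantees we consider.

\begin{definition}\em
A {\it test} is a finite set $\Gamma$ of non-empty instances, called {\it patterns}. An instance {\it passes} $\Gamma$ if no pattern maps into it. Two tests are {\it equivalent} if the same instances pass them. $\Gamma$ {\it certifies} $\Sigma$ if $\ch_\Sigma(I)$ is finite for every $I$ that passes $\Gamma$.
\end{definition}

Tests include irreflexivity, asymmetry and disjointness constraints on the input. By Rossman's theorem~\cite{ross}, they cover every satisfiable first-order condition that is inherited along inverse homomorphisms, as termination of the oblivious chase is. The particular test of~\cite{msl} is not of this kind, since it also exploits heads that are already satisfied. The next example shows why we ask for termination of the oblivious chase.

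\begin{example}
The TGD $\rel{ticket}(x,y),\rel{rail}(x,x')\to\exists y'\,\rel{ticket}(x',y')$ is weakly acyclic~\cite{fkmp}, so all its chase sequences are finite. On a path of $n$ rail connections with a ticket in the first city, the only chase sequence is $(n-1)$-cyclic. Hence termination of all chase sequences bounds the monitor depth not even on paths.
\end{example}

\begin{definition}\em
Let $\mathcal K$ be a class of instances and $T:\N\to\N$. We call $\Sigma$ {\it flat} on $\mathcal K$ if $\dep_\Sigma$ is bounded by a constant on $\mathcal K$. We call $\Sigma$ {\it $T$-expensive} on $\mathcal K$ if $\mathcal K$ contains arbitrarily large instances $I$ on which every chase sequence is $T(\|I\|)$-cyclic.
\end{definition}

Both notions hold for every order of chase steps. Our lower bounds rest on one construction, a variant of the usual simulation of machines by TGDs~\cite{dnr,cgp}. Let $Q_1,Q_2,\dots$ be finite sets of instances. We say that $I$ {\it reaches stage $n$} if, for each $j\le n$, some member of $Q_j$ maps into $I$.

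\begin{lemma}\label{lem:stair}
Let the sequence $Q_1,Q_2,\dots$ and the function $T$ be computable. There is a set $\Sigma$ such that the following holds for each $I$ that does not reach all stages.
(a)~$\ch_\Sigma(I)$ is finite.
(b)~If $I$ is non-empty and reaches stage $n$, then every chase sequence on $I$ is $T(n)$-cyclic.
\end{lemma}

A pattern is a {\it forest} if the incidence multigraph of its elements and facts has no cycle. In particular, no element is repeated within a fact. We use the following theorem on finite dualities.

\begin{proposition}[\cite{nt,fnt}]\label{prop:dual}
A test is equivalent to a set of forests iff there is a finite set $\mathcal D$ of instances such that the passing instances are exactly those that map into a member of $\mathcal D$.
\end{proposition}

\begin{theorem}\label{th:tests}
Let $\Gamma$ be a test and $\mathcal K$ the class of instances that pass it.
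\begin{itemize}
\item[(a)] If $\Gamma$ is equivalent to a set of forests, then every $\Sigma$ certified by $\Gamma$ is flat on $\mathcal K$.
\item[(b)] Otherwise, for every computable $T$, some $\Sigma$ certified by $\Gamma$ is $T$-expensive on $\mathcal K$.
\end{itemize}
\end{theorem}

\section{Data-dependent Monitor Depth}\label{sec:dep}

{\bf Locally Sparse Instances.} For the tests in Theorem~\ref{th:tests}(b), a useful bound has to take the data into account. We only look at its small parts.

\begin{definition}\em
A graph is {\it $(r,d,L)$-sparse} if $\wcol_r(H)\le d$ for each of its subgraphs $H$ with at most $L$ vertices.
\end{definition}

For instance, a graph of girth greater than $L$ is $(r,r+1,L)$-sparse, whatever its degree and chromatic number.

A derivation of a null of bounded depth handles only boundedly many input elements at a time. It can therefore be unfolded into an instance of bounded treewidth, as is familiar for Datalog~\cite{fv}. But this treewidth grows with the depth, so applying the duality theorem of~\cite{grad} to the unfolding would be circular. We need a critical instance whose size is independent of the depth. We obtain it in three steps: we unfold carefully, colour the unfolding, and fold it up along the colours.

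Fix $r$. A vertex $v\notin Z$ {\it sees} a vertex $z\in Z$ if some path of length at most $r$ from $v$ to $z$ meets $Z$ only in $z$. The first lemma lets us move from any small set to any other while adding only vertices that see little. Its closure operation adapts ideas from kernelization~\cite{drange} and from pebble games on sparse random graphs~\cite{ad}.

\begin{lemma}\label{lem:closure}
Let $G$ be $(r,d,48drw)$-sparse. One can assign to each set $X$ of at most $w$ vertices a set $X^*\supseteq X$, with $\emptyset^*=\emptyset$, such that the following holds for any two such sets $X_1,X_2$. A superset of $X_2^*$ can be reached from $X_1^*$ by adding vertices one at a time, each of which sees at most $(3d)^r$ vertices of the set to which it is added.
\end{lemma}

\begin{definition}\em
An {\it $(r,c)$-schedule} for $I$ is a finite rooted tree with a set $Z_t\subseteq\dom(I)$ for each node $t$. The set at the root is empty. Every other node $t$, with parent $t^-$, satisfies one of the following:
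\begin{itemize}
\item $Z_t\subseteq Z_{t^-}$, or
\item $Z_t=Z_{t^-}\cup\{v\}$ for some $v\notin Z_{t^-}$ that sees at most $c$ vertices of $Z_{t^-}$ in $G(I)$. Then $t$ is a {\it birth} of $v$, and we put $h(t):=v$.
\end{itemize}
Every node counts as its own ancestor. For $v\in Z_t$, let $v^t$ be the nearest ancestor of $t$ that is a birth of $v$. The {\it unfolding} is the instance
\[B:=\{R(v_1^t,\dots,v_n^t)\mid t\text{ a node},\ R(v_1,\dots,v_n)\in I,\ v_1,\dots,v_n\in Z_t\}.\]
\end{definition}

The map $h$ is a homomorphism from $B$ to $I$. Since an element may be forgotten and born again, $B$ can be much denser than the small parts of $I$. For example, a star unfolds into subdivided cliques. The centred colourings of sparsity theory~\cite{zhu} ask for a colour that occurs only once in a connected set. We relax this and let the colour repeat on copies of one element.

\begin{definition}\em
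Let $h:B\to I$ be a homomorphism. A colouring $\kappa$ of $\dom(B)$ is {\it $\rho$-centred over $h$} if every non-empty connected set $H\subseteq\dom(B)$ with $|H|\le\rho$ contains an element $a$ such that all $a'\in H$ with $\kappa(a')=\kappa(a)$ satisfy $h(a')=h(a)$.
\end{definition}

The next lemma is the heart of the argument. Its bound does not depend on the sizes of the sets $Z_t$.

\begin{lemma}\label{lem:colour}
The unfolding of a $(2\rho,c)$-schedule has a colouring that is $\rho$-centred over $h$ and uses at most $2^{1+c+\dots+c^{\rho}}$ colours.
\end{lemma}

To fold, we identify elements whose coloured neighbourhoods look alike, in the spirit of the construction of H\"aggkvist and Hell for bounded degree~\cite{hh}.

\begin{lemma}\label{lem:fold}
From a test $\Gamma$ one can compute a number $\rho$ and a computable function $M$ with the following property. If $I$ passes $\Gamma$, $h:B\to I$ is a homomorphism, and $B$ has a colouring with $n$ colours that is $\rho$-centred over $h$, then $B\to D$ for some $D$ that passes $\Gamma$ and has $\|D\|\le M(n)$.
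\end{lemma}

Let $b_\Sigma\ge2$ bound the arities in $\mathcal R$ and the number of variables in each body of $\Sigma$. We can now state our main result. Note that $r$ and $N$ depend neither on $\Sigma$ nor on $k$.

\begin{theorem}\label{th:local}
From a test $\Gamma$ one can compute a number $r$ and a computable function $N$ such that the following holds for all $\Sigma$ and all $d,k\in\N$. Suppose that $I$ passes $\Gamma$, that $G(I)$ is $(r,d,48dr\,b_\Sigma^{k+1})$-sparse, and that $\dep_\Sigma(I)>k$. Then some instance $D$ with $\|D\|\le N(d)$ passes $\Gamma$ and has $\dep_\Sigma(D)>k$.
\end{theorem}

So the finitely many passing instances of size at most $N(d)$ are critical for all locally sparse ones, although the latter need not map into them. The function $N$ is very large, and we make no claim of practicality.

\begin{corollary}\label{cor:flat}
Let $\Gamma$ certify $\Sigma$, and let $r$ be as in Theorem~\ref{th:local}.
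\begin{itemize}
\item[(a)] Given $\Gamma$, $\Sigma$ and $d$, one can compute $k$ and $L$ such that $\dep_\Sigma(I)\le k$ whenever $I$ passes $\Gamma$ and $G(I)$ is $(r,d,L)$-sparse.
\item[(b)] There is a $g$ such that $\Sigma$ is flat on the passing instances whose Gaifman graphs have girth at least $g$.
\item[(c)] There are $k$ and $\varepsilon>0$, with $\varepsilon$ depending only on $\Gamma$, such that for $p\le n^{\varepsilon-1}$ the random graph $G_{n,p}$ has the following property with probability tending to $1$: every passing $I$ with $G(I)\subseteq G_{n,p}$ has $\dep_\Sigma(I)\le k$.
\end{itemize}
\end{corollary}

In each case, Proposition~\ref{prop:basic} shows that a monitor of fixed depth never interferes and that all chase sequences have polynomial length.

{\bf Classes of Instances.} Corollary~\ref{cor:flat}(a) applies as soon as the density of small subgraphs stops growing for long enough. We show that this is exactly the right condition. Its form resembles the notion of metastability in analysis~\cite{tao}.

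\begin{definition}\em
For $r\in\N$ and $F:\N\to\N$, the {\it $(r,F)$-plateau} of a graph is the least $d\in\N$ for which the graph is $(r,d,F(d))$-sparse. A class $\mathcal G$ of graphs has {\it bounded plateaus} if, for every $r$ and every computable $F$, the $(r,F)$-plateaus of its members are bounded. An instance $I$ is {\it over} $\mathcal G$ if $G(I)$ is isomorphic to a subgraph of a member of $\mathcal G$.
\end{definition}

The plateau exists and is at most $\wcol_r(G)$ for non-empty $G$. For the lower bound we need a known link between weak colouring numbers and subdivisions.

\begin{proposition}[\cite{dv08,dv13,gkrss}]\label{prop:sub}
For every $r$ there are $\ell$ and a computable function $\lambda$ such that each graph with $\wcol_r>\lambda(j)$ contains, as a subgraph, an $\ell$-subdivision of a graph with chromatic number greater than $j$.
\end{proposition}

Indeed, by~\cite{dv13,gkrss}, $\wcol_r(G)$ is bounded by an explicit function of $r$ and the largest average degree of a graph that has a $2r$-subdivision in $G$. By~\cite{dv08} (see also~\cite[Lemma~5]{fo}), a graph whose minimum degree exceeds an explicit function of $j$ contains a $2$-subdivision of a graph with chromatic number greater than $j$. So $\ell=4r$ works.

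\begin{theorem}\label{th:classes}
Let $\mathcal G$ be any class of graphs.
\begin{itemize}
\item[(a)] If $\mathcal G$ has bounded plateaus and $\Gamma$ certifies $\Sigma$, then $\Sigma$ is flat on the instances over $\mathcal G$ that pass $\Gamma$.
\item[(b)] Otherwise there is a test $\Gamma$, on the input schema with one binary relation, such that for every computable $T$ some $\Sigma$ certified by $\Gamma$ is $T$-expensive on the instances over $\mathcal G$ that pass $\Gamma$.
\end{itemize}
\end{theorem}

Thus there is nothing between a flat rate and the absence of any computable bound. Finally, we locate the dividing line among the usual notions of sparsity.

\begin{proposition}\label{prop:where}
Every class of bounded expansion has bounded plateaus, and every class with bounded plateaus is nowhere dense. Both converses fail. A recursively enumerable class that is closed under disjoint union has bounded plateaus iff it has bounded expansion.
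\end{proposition}

\newpage
\appendix
{\large\bf APPENDIX}

\section{Proof of Proposition~\ref{prop:basic}}

(a) Apply the homomorphism to the leaves of all terms. This preserves depths and, since $\Sigma$ has no constants, maps $\ch_\Sigma(I)$ into $\ch_\Sigma(J)$.

(b) A chase sequence applies each trigger at most once, so we may name its nulls by their terms. All its facts then lie in $\ch_\Sigma(I)$. Depth increases strictly along the edges of the monitor graph, so a path with $k$ edges ends in a null of depth greater than $k$. There are only polynomially many terms of depth at most $k$, and hence polynomially many triggers. \qed

\section{Proof of Lemma~\ref{lem:stair}}

We use a nondeterministic machine with a finite control, two stacks, and registers $\overline x=x_1,\dots,x_m$, where $m$ exceeds all arities in $\mathcal R$. A register holds an element of $I$. A stack cell holds such an element and a symbol $\sigma$ from a finite alphabet. Initially the stacks are empty and all registers hold the same arbitrary element. There are four kinds of moves:
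\begin{itemize}
\item push $\sigma$ together with the content of a register;
\item pop a cell with symbol $\sigma$ and load its element into a register;
\item guess the content of a register;
\item check that $R(x_1,\dots,x_n)\in I$, for some $R\in\mathcal R$.
\end{itemize}
A run ends if no move is possible.

{\it Simulation.} We add the TGDs $R(\overline z)\to\rel{Dom}(z_i)$ for all $R\in\mathcal R$ and all positions $i$, and $\rel{Dom}(x)\to\exists t,s_1,s_2\ C_{q_0}(t,s_1,s_2,x,\dots,x)$ for the initial state $q_0$. A move from state $q$ to state $q'$ becomes a TGD whose body contains $C_q(t,s_1,s_2,\overline x)$, as follows. The second stack is handled like the first.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{move}&\text{further body atom}&\text{head}\\\hline
\text{push}&&\exists t',s'\ \rel{Cell}_\sigma(s',x_i,s_1),\ C_{q'}(t',s',s_2,\overline x)\\
\text{pop}&\rel{Cell}_\sigma(s_1,y,s')&\exists t'\ C_{q'}(t',s',s_2,\overline x[x_i:=y])\\
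\text{guess}&\rel{Dom}(y)&\exists t'\ C_{q'}(t',s_1,s_2,\overline x[x_i:=y])\\
\text{check}&R(x_1,\dots,x_n)&\exists t'\ C_{q'}(t',s_1,s_2,\overline x)
\end{array}
\]
Finally, each TGD $\alpha$ receives an extra head atom $\rel{Log}_\alpha(\overline z)$, where $\overline z$ lists all its body variables. All symbols introduced here lie outside $\mathcal R$.

No TGD adds an $\mathcal R$-fact, each null is the first argument of at most one $\rel{Cell}$-fact, and each move creates a fresh $t'$. By induction, the $C$-facts of $\ch_\Sigma(I)$ correspond bijectively to the finite partial runs on $I$. The tree of runs is finitely branching. By K\"onig's lemma, $\ch_\Sigma(I)$ is finite if there is no infinite run. Because of the $\rel{Log}$-atoms, a trigger stays unsatisfied until it is applied. So if $\ch_\Sigma(I)$ is finite, every chase sequence produces all of it.

{\it Program.} Two stacks simulate a Turing tape whose cells also carry elements of $I$, with $x_m$ used for moving cells between the stacks. For $j=1,2,\dots$ the machine does the following. It computes $Q_j$, chooses a member, guesses an image for each of its elements, and checks each of its facts. It then pushes $T(j)+1$ copies of a reserved symbol and removes them with a single pop move that loops on one state.

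Every round is finite, and round $n$ can be completed iff $I$ reaches stage $n$. This gives (a). In the loop of round $n$, one TGD creates $T(n)+1$ nulls $t'$, each from the preceding one. They form a path of $T(n)$ consecutive edges with equal labels, which gives (b). \qed

\section{Proof of Theorem~\ref{th:tests}}

(a) Take $\mathcal D$ from Proposition~\ref{prop:dual}. Its members pass $\Gamma$, so their depths are finite. By Proposition~\ref{prop:basic}(a), the largest of these depths bounds $\dep_\Sigma$ on $\mathcal K$.

(b) A {\it selection} $\Gamma'$ consists of one connected component of each pattern in $\Gamma$. An instance passes $\Gamma$ iff it passes some selection, and the instances that pass a given selection are closed under disjoint union. Suppose that for each selection, all instances passing it mapped into one member of $\mathcal K$. These finitely many members would form a set $\mathcal D$ as in Proposition~\ref{prop:dual}, contrary to our assumption. So there is a selection $\Gamma'$ for which no such member exists.

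Let $A_j$ be the disjoint union of all instances with domain contained in $[j]$ that pass $\Gamma'$, and let $Q_j:=\{A_j\}$. By the choice of $\Gamma'$, no member of $\mathcal K$ reaches all stages. On the other hand, $A_n\in\mathcal K$ reaches stage $n$. It follows that the sizes $\|A_n\|$ are unbounded, since otherwise one instance would occur infinitely often up to isomorphism and reach all stages. Now apply Lemma~\ref{lem:stair} with the function $n\mapsto T(\max(1,\|A_n\|))$. \qed

\section{Proof of Lemma~\ref{lem:closure}}

A {\it fan} from $v$ to $Z$ consists of $3d$ paths of lengths between $1$ and $r$ that start in $v$, end in $Z$, and pairwise share only $v$. If such a fan exists, $v$ is {\it heavy} for $Z$. It is then heavy for all supersets of $Z$.

\smallskip\noindent{\it Step 1: if $|Y|\le12w$ and every $v\in Y$ is heavy for $X\cup Y$, then $|Y|\le|X|$.}
Choose a fan for each $v\in Y$. Their union has at most $12w(1+3dr)\le48drw$ vertices. So it has an order in which at most $d$ vertices are weakly $r$-reachable from each vertex.

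Consider the fan of $v$. The least vertex of each of its paths is weakly $r$-reachable from $v$. As the paths share only $v$, at most $d$ of them have a least vertex other than $v$. Hence $v$ is weakly $r$-reachable from at least $2d$ vertices of $X\cup Y$, namely the ends of the remaining paths. Counting these pairs gives $2d|Y|\le d(|X|+|Y|)$.

\smallskip\noindent{\it Step 2: the closure.}
Let $|X|\le4w$. Among the sets $Y$ disjoint from $X$ that satisfy the hypothesis of Step~1, choose one of maximum size, and put $X^*:=X\cup Y$. Then $|X^*|\le2|X|$, and in particular $\emptyset^*=\emptyset$. Moreover:
\begin{quote}
$(\star)$ Every non-empty set $Y'$ that is disjoint from $X^*$ and has $|Y'|\le8w$ contains a vertex that is not heavy for $X^*\cup Y'$.
\end{quote}
Otherwise $Y\cup Y'$, which has at most $12w$ elements, would be a larger choice.

\smallskip\noindent{\it Step 3: the order of additions.}
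Let $|X_1|,|X_2|\le w$ and $U:=(X_1^*\cup X_2^*)^*$, so $|U|\le8w$. Using $(\star)$ for $X_1^*$ repeatedly, and choosing the last vertex first, enumerate $U\setminus X_1^*$ as $v_1,\dots,v_n$ such that $v_i$ is not heavy for $Z_i:=X_1^*\cup\{v_1,\dots,v_i\}$. Put $Z_0:=X_1^*$.

No vertex outside $Z_i$ is heavy for $Z_i$. For $v_j$ with $j>i$, this follows from $Z_i\subseteq Z_j$. For a vertex outside $U$, it follows from $(\star)$ applied to $U$ and a singleton.

Now run a breadth-first search of depth $r$ from $v_{i+1}$ that does not expand vertices of $Z_i$, and keep only the branches that end in $Z_i$. The leaves are the vertices that $v_{i+1}$ sees. An inner vertex with $3d$ children would be heavy for $Z_i$. So there are at most $(3d)^r$ leaves. \qed

\section{Proof of Lemma~\ref{lem:colour}}

Let $K\subseteq\dom(I)$ meet $Z_t$. Define $\tpp(K,t)$ as the highest ancestor $m$ of $t$ such that $K$ meets $Z_s$ for all nodes $s$ on the path from $m$ to $t$. Then $m$ is a birth, $h(m)\in K$, and $K\cap Z_{m^-}=\emptyset$. Since $v$ belongs to all sets on the path from $v^t$ to $t$, we have
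\begin{equation}\label{eq:top}
\tpp(K,t)=\tpp(K,v^t)\qquad\text{for all }v\in K\cap Z_t .
\end{equation}
A {\it cluster} is a connected set of at most $\rho$ vertices of $G(I)$. For a birth $a$ let
\[S(a):=\{\tpp(K,a)\mid K\text{ is a cluster and }h(a)\in K\}.\]

\noindent{\it Step 1: $|S(a)|\le1+c+\dots+c^{\rho-1}$.}
Let $K$ be a cluster containing $h(a)$. We build sets $K_1\subsetneq K_2\subsetneq\dots\subseteq K$, starting with $K_1:=\{h(a)\}$. Put $m_j:=\tpp(K_j,a)$, and stop if $m_j=\tpp(K,a)$.

Otherwise $K$ meets $Z_{m_j^-}$, while $K_j$ does not. As $K$ is connected and contains $h(m_j)$, the vertex $h(m_j)$ sees some $u\in K\cap Z_{m_j^-}$. We have $u\notin K_j$, and we put $K_{j+1}:=K_j\cup\{u\}$.

The process stops with $j\le\rho$. The set $K_j$ determines $m_j$, and $h(m_j)$ sees at most $c$ vertices of $Z_{m_j^-}$. So over all clusters $K$, at most $c^{j-1}$ different sets $K_j$ arise. This proves the bound.

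\smallskip\noindent{\it Step 2: there is a colouring $\gamma$ of the births with $1+c+\dots+c^\rho$ colours that is injective on every $S(a)$.}
For a birth $m$ with parent $t$, let $O(m)$ be the union of the sets $S(u^t)$ over all $u\in Z_t$ that $h(m)$ sees. It consists of at most $c+\dots+c^\rho$ proper ancestors of $m$. Colour the births from the root downwards, giving $m$ a colour that does not occur on $O(m)$.

Let $m=\tpp(K,a)$ and $m'=\tpp(K',a)$ be distinct members of $S(a)$. Both are ancestors of $a$, say with $m'$ above $m$. The parent $t$ of $m$ lies on the path from $m'$ to $a$. Hence $K'$ meets $Z_t$ and $\tpp(K',t)=m'$, whereas $K$ misses $Z_t$.

The set $K\cup K'$ is connected, because both clusters contain $h(a)$, and it has fewer than $2\rho$ vertices. Follow a path in $K\cup K'$ from $h(m)$ until it first enters $Z_t$, at a vertex $u$. Then $h(m)$ sees $u$, and $u\in K'$. By~(\ref{eq:top}), $m'=\tpp(K',u^t)\in S(u^t)\subseteq O(m)$. Thus $\gamma(m)\ne\gamma(m')$.

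\smallskip\noindent{\it Step 3: the colouring.}
Put
\[\kappa(a):=\{\gamma(m)\mid m\in S(a),\ h(m)=h(a)\}.\]
This uses at most $2^{1+c+\dots+c^\rho}$ colours. Let $H$ be a non-empty connected subset of $\dom(B)$ with $|H|\le\rho$. Then $K:=h(H)$ is a cluster. Two adjacent elements of $H$ have the form $u^t,v^t$ for a common node $t$, with $u,v\in K\cap Z_t$. By~(\ref{eq:top}) and connectivity, $\tpp(K,a')$ is the same birth $m$ for all $a'\in H$. In particular, $m\in S(a')$ for all $a'\in H$.

Since $h(m)\in K$, we can choose $a\in H$ with $h(a)=h(m)$. Then $\gamma(m)\in\kappa(a)$. If $a'\in H$ has $\kappa(a')=\kappa(a)$, there is an $m'\in S(a')$ with $\gamma(m')=\gamma(m)$ and $h(m')=h(a')$. By Step~2, $m'=m$. Hence $h(a')=h(m)=h(a)$. \qed

\section{Proof of Lemma~\ref{lem:fold}}

Let $p\ge1$ bound the number of elements of each pattern, and let $e\ge1$ bound, for each pattern, the sum of the squared arities of its facts. Put $q:=p^2+1$ and $\rho:=(e+1)^q$.

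For $a\in\dom(B)$ define $\tp_0(a):=\kappa(a)$, and let $\tp_{i+1}(a)$ be the pair consisting of $\tp_i(a)$ and the set
\[\{(R,l,\tp_i(a_1),\dots,\tp_i(a_n))\mid R(a_1,\dots,a_n)\in B,\ a_l=a\}.\]
Let $D$ be the image of $B$ under $\tp_q$. Then $B\to D$, and $\|D\|$ is bounded by a computable function $M$ of the number of colours. Every pattern has a connected component that does not map into $I$. So it suffices to show the following: if $P$ is a connected component of a pattern and $f:P\to D$ is a homomorphism, then $P\to I$. We call the elements of $P$ {\it variables}, and write $f_i(x)$ for the type of level $i\le q$ that is determined by $f(x)$.

\smallskip\noindent{\it A tree of witnesses.}
We build a tree of height $q$. Each node on level $i$ carries a variable $x$ and an element $a\in\dom(B)$ with $\tp_{q-i}(a)=f_{q-i}(x)$. The root carries any such pair.

Consider a node $(x,a)$ on level $i<q$, a fact $R(x_1,\dots,x_n)\in P$, and an index $l$ with $x_l=x$. The fact $R(f(x_1),\dots,f(x_n))$ is the image of a fact of $B$, whose $l$-th element has the same type of level $q-i$ as $a$. Hence there is a fact $R(a_1,\dots,a_n)\in B$ with $a_l=a$ and $\tp_{q-i-1}(a_j)=f_{q-i-1}(x_j)$ for all $j$. We choose one and add the children $(x_1,a_1),\dots,(x_n,a_n)$. This is done for every such fact and index.

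The tree has at most $\rho$ nodes. The element of a child is equal or adjacent to that of its parent, and nodes with the same variable carry elements of the same colour. The {\it value} of a node $(x,a)$ is $h(a)$.

For a connected set $X$ of variables and a node $u$ whose variable is in $X$, let $U(u,X)$ be the set of nodes reachable from $u$ by at most $|X|^2$ downward steps through nodes with variables in $X$. We call a variable outside $X$ that is adjacent to $X$ a {\it neighbour} of $X$.

\smallskip\noindent{\it Claim.} Let $\mathit{level}(u)+|X|^2<q$. Let $\varphi$ map the neighbours of $X$ into $\dom(I)$, and suppose that every child of a node in $U(u,X)$ whose variable $y$ is outside $X$ has value $\varphi(y)$. Then $\varphi$ extends to $X$ so that all facts of $P$ that meet $X$ are mapped into $I$.

\smallskip
We use induction on $|X|$. The elements carried by $U(u,X)$ form a connected set of size at most $\rho$. As $\kappa$ is $\rho$-centred over $h$, there is an $x\in X$ such that all nodes of $U(u,X)$ with variable $x$ have the same value. Let $\varphi(x)$ be this value. By following a path in $X$, we find for each $y\in X$ a node $u_y\in U(u,X)$ with variable $y$ at most $|X|-1$ steps below $u$.

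Take a fact that meets $X$ only in $x$, and consider the children added for it at $u_x$. Those with variable $x$ lie in $U(u,X)$ and have value $\varphi(x)$. The others have the values prescribed by $\varphi$. So $\varphi$ maps this fact to the $h$-image of a fact of $B$, which lies in $I$.

Every other fact that meets $X$ meets exactly one connected component $X'$ of $X\setminus\{x\}$. Choose $y\in X'$. The nodes of $U(u_y,X')$ are at most
\[|X|-1+(|X|-1)^2\le|X|^2-1\]
steps below $u$. So the level condition holds for $u_y$ and $X'$. Moreover, these nodes lie in $U(u,X)$, and so do their children with variable $x$. Every neighbour of $X'$ is either $x$ or a neighbour of $X$. Thus the induction hypothesis applies to $u_y$, $X'$ and $\varphi$. The extensions obtained for different components have disjoint domains of new variables, so they combine. This proves the claim.

Applying the claim to the root, $X=\dom(P)$ and the empty map yields $P\to I$. \qed

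\section{Proof of Theorem~\ref{th:local}}

Take $\rho$ and $M$ from Lemma~\ref{lem:fold}, and put
\[r:=2\rho,\qquad c:=(3d)^r,\qquad N(d):=M\bigl(2^{1+c+\dots+c^\rho}\bigr),\qquad w:=b_\Sigma^{k+1}.\]
Compute $\ch_\Sigma(I)$ in rounds, and consider the first round that produces a fact with a term of depth greater than $k$. This fact has a finite derivation tree. Each node $\nu$ of the tree carries either a fact of $I$, or a head fact of a trigger whose body facts are carried by the children of $\nu$. All terms matched by these triggers come from earlier rounds and so have depth at most $k$.

Let $X_\nu$ be the set of elements of $I$ that occur in the input fact at $\nu$, or inside the terms matched by the trigger at $\nu$. A term of depth at most $k$ contains at most $b_\Sigma^k$ elements of $I$, so $|X_\nu|\le w$. The elements of $I$ inside the fact carried by $\nu$ belong to $X_\nu$, and also to the set of the parent of $\nu$, if there is one.

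We build an $(r,c)$-schedule that has, for each $\nu$, a node $t(\nu)$ with $Z_{t(\nu)}=X_\nu^*$. Let $\nu'$ be a child of $\nu$. We start a new branch at $t(\nu)$, add vertices as in Lemma~\ref{lem:closure} until the set contains $X_{\nu'}^*$, and append a node $t(\nu')$ that shrinks it to $X_{\nu'}^*$. The node for the root of the derivation is reached from the root of the schedule in the same way, using $\emptyset^*=\emptyset$. An element $v\in X_\nu\cap X_{\nu'}$ is present throughout the branch, so $v^{t(\nu)}=v^{t(\nu')}$.

Let $B$ be the unfolding. At each node $\nu$, replace every $v\in X_\nu$ by $v^{t(\nu)}$. Facts of $I$ become facts of $B$, and each child still carries the body fact that its parent requires. We obtain a derivation from $B$ with the same term depths, so $\dep_\Sigma(B)>k$.

By Lemmas~\ref{lem:colour} and~\ref{lem:fold}, $B\to D$ for some $D$ that passes $\Gamma$ and has $\|D\|\le N(d)$. By Proposition~\ref{prop:basic}(a), $\dep_\Sigma(D)>k$. \qed

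\section{Proof of Corollary~\ref{cor:flat}}

(a) Up to isomorphism, there are finitely many passing instances with at most $N(d)$ elements. Their oblivious chases terminate, so we can compute a bound $k\in\N$ on their depths. Put $L:=48dr\,b_\Sigma^{k+1}$ and apply Theorem~\ref{th:local}.

(b) Use (a) with $d:=r+1$, and put $g:=L+1$.

(c) Take $\ell$ and $\lambda$ from Proposition~\ref{prop:sub}, put $\varepsilon:=1/(2\ell)$, and use (a) with $d:=\lambda(5)$. The expected number of subgraphs of $G_{n,p}$ with $v\le L$ vertices and $e$ edges is $O(n^{v-(1-\varepsilon)e})$. So with probability tending to $1$, all such subgraphs satisfy $(1-\varepsilon)e\le v$.

Suppose that one of them is an $\ell$-subdivision of a graph with $v'$ vertices and $e'$ edges. Then $e-v=e'-v'$ and $e\le\ell e'$, which gives $e'-v'\le\varepsilon e\le e'/2$, and hence $e'\le2v'$. The same holds for all subgraphs of that graph, so it is $5$-colourable. By Proposition~\ref{prop:sub}, $G_{n,p}$ is $(r,d,L)$-sparse, and so are its subgraphs. \qed

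\section{Proof of Theorem~\ref{th:classes}}

(a) Let $k(d)$ and $L(d)$ be the computable functions given by Corollary~\ref{cor:flat}(a). Let $d^*$ bound the $(r,L)$-plateaus in $\mathcal G$. The Gaifman graph of an instance over $\mathcal G$ is $(r,d,L(d))$-sparse for some $d\le d^*$. If the instance passes $\Gamma$, its depth is at most $\max_{d\le d^*}k(d)$.

(b) Let the $(r,F)$-plateaus be unbounded in $\mathcal G$, with $F$ computable. Take $\ell$ and $\lambda$ from Proposition~\ref{prop:sub}. Let $\Gamma$ consist of the directed cycles of lengths $1,\dots,\ell$. Define
\[s_0:=0,\qquad d_j:=\lambda(j)+s_{j-1},\qquad s_j:=s_{j-1}+F(d_j).\]
Let $Q_j$ consist of all instances with domain contained in $[F(d_j)]$ that arise from a graph of chromatic number greater than $j$ by replacing its edges with internally disjoint directed paths of lengths between $1$ and $\ell$. This sequence is computable.

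Suppose that a member of $Q_j$ maps into a passing instance $J$. The two ends of each of its paths have different images, since otherwise a pattern would map into $J$. So the map properly colours the underlying graph, and $\|J\|>j$. Therefore no passing instance reaches all stages. By Lemma~\ref{lem:stair}, applied with $n\mapsto\max_{i\le s_n}T(i)$, we obtain a set $\Sigma$ that is certified by $\Gamma$.

Given $n$, choose $G\in\mathcal G$ whose plateau exceeds $d_1,\dots,d_n$. For each $j\le n$, the graph $G$ has a subgraph $H_j$ with at most $F(d_j)$ vertices and $\wcol_r(H_j)>d_j$. Delete from $H_j$ the at most $s_{j-1}$ vertices of $H_1,\dots,H_{j-1}$. Deleting a vertex lowers $\wcol_r$ by at most one, as it can be put back at the beginning of the order. So the rest of $H_j$ has $\wcol_r>\lambda(j)$, and it contains an $\ell$-subdivision of a graph with chromatic number greater than $j$.

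Discard any isolated vertices of this graph, number the others, and direct each subdivided edge from its lower to its higher end. The result is an instance $A_j$ without directed cycles that is isomorphic to a member of $Q_j$.

The $A_j$ are pairwise disjoint. Hence $I:=A_1\cup\dots\cup A_n$ passes $\Gamma$, is over $\mathcal G$, and reaches stage $n$. It satisfies $n<\|I\|\le s_n$. By Lemma~\ref{lem:stair}(b), every chase sequence on $I$ is $T(\|I\|)$-cyclic. \qed

\section{Proof of Proposition~\ref{prop:where}}

Bounded expansion implies bounded plateaus, because the $(r,F)$-plateau of a non-empty graph is at most its $\wcol_r$.

An $\ell$-subdivision of $K_{d+1}$ has at most $F(d):=\ell(d+1)^2$ vertices. It also has $\wcol_\ell>d$: in any order, the last vertex of $K_{d+1}$ weakly reaches itself and the least vertices of its $d$ paths, and all of these are distinct. So a graph that contains an $\ell$-subdivision of $K_{n+1}$ has $(\ell,F)$-plateau greater than $n$. Hence a class with bounded plateaus is nowhere dense.

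Let $\mathcal G$ be recursively enumerable and closed under disjoint union, and suppose that $\wcol_r$ is unbounded on it. Let $G_d$ be the first enumerated graph with $\wcol_r>d$, and let $F(d)$ be its number of vertices. Then $F$ is computable, and the disjoint union of $G_1,\dots,G_n$ has $(r,F)$-plateau greater than $n$. This proves the last assertion.

For the converses, let $\mathcal G_0$ be the class of graphs whose maximum degree is at most their girth. It contains $d$-regular graphs for every $d$~\cite{es}, so $\wcol_1$ is unbounded on it. Fix $r$ and $F$, and let $G\in\mathcal G_0$. If the girth of $G$ exceeds $F(r+1)$, its plateau is at most $r+1$. Otherwise its degree is at most $F(r+1)$, which bounds $\wcol_r(G)$ and hence the plateau. So $\mathcal G_0$ has bounded plateaus but not bounded expansion.

The closure of $\mathcal G_0$ under disjoint union is still nowhere dense, because subdivided cliques are connected. It is recursively enumerable and does not have bounded expansion, so it does not have bounded plateaus. \qed

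\end{document}
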